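# Distributed Procrustes clustering with an exponential quantum saving in the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** Two participants share $n$ datapoints, each a $d\times d$ matrix with bounded integer entries. The points are compared by the Procrustes distance, which is also the Bures–Wasserstein distance between covariance matrices. For every such dataset and every fixed $\varepsilon>0$, we show how to find a $(1+\varepsilon)$-approximate $k$-medians clustering by exchanging $O(nk^2\log^2 n\,\log d)$ qubits, and a $(1+\varepsilon)$-approximate median by exchanging $O(\sqrt n\log^2 n\,\log d)$ qubits. Nothing is assumed about rank, conditioning or separation. Classical protocols achieve every ratio above $\sqrt2$ at a cost logarithmic in $d$. We prove that every fixed ratio below $\sqrt2$ requires $\Omega(\sqrt d)$ bits, already for $n=4$ and $k=3$. For small fixed $\varepsilon$, a $(1+\varepsilon)$-approximate median of three points requires $d^{1-O(\sqrt\varepsilon)}$ bits. The saving in communication is thus exponential in the dimension, although not in the number of points.

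**Keywords** Unsupervised learning · Distributed clustering · Quantum communication complexity · Procrustes distance · Bures–Wasserstein distance

## 1 Introduction

Two neuroscience laboratories have recorded how several populations of neurons respond to the same long list of stimuli. Each recording is an enormous matrix, and two recordings are considered alike when one is close to a rotation of the other. The laboratories want to cluster their combined collection, but even a single recording is too large to send. Would a quantum channel between them help?

Aïmeur et al. (2013) showed that it can. Their distributed $k$-medians algorithm uses Grover's search to make the communication scale as the square root of the number of points. They recalled that exponential savings exist for other distributed tasks, and asked which clustering problems benefit from quantum communication when the comparison is with *all* classical algorithms. Their own saving is at most quadratic, and every message carries the full description of a datapoint.

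We give an unconditional exponential saving for the $k$-medians criterion under the distance of our scenario. This *Procrustes distance* is standard for shapes and neural representations (Williams et al. 2021). It is also the Wasserstein distance between centred Gaussians and the Bures distance between quantum states (Bhatia et al. 2019). For $d\times d$ datapoints with bounded integer entries, and with $n$ and the approximation ratio held fixed, we establish the following.

- Every ratio greater than 1 is achievable on every dataset with $O(\log d)$ qubits (Theorems 2 and 3).
- Every ratio greater than $\sqrt2$ is achievable with $O(\log d)$ classical bits (Theorem 4).
- Every ratio smaller than $\sqrt2$ requires $\Omega(\sqrt d)$ classical bits, already for four points and three clusters. For the median of three points, the exponent of $d$ tends to 1 as the ratio tends to 1 (Theorem 5).

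The main step is a protocol that estimates one distance with small *relative* error, however close or ill-conditioned the two points are (Theorem 1).

Classical distributed clustering is well developed for Euclidean data (Balcan et al. 2013; Cohen-Addad et al. 2026). There, random projections already remove the dependence on the dimension, and sketches play a similar role in $\ell_p$ for $1\le p\le2$ (Charikar and Waingarten 2022). Quantum coresets give a quadratic gain in queries (Xue et al. 2023). In the adjacency-matrix black box, the gain for graph properties is at most quartic (Huang et al. 2026).

Exponential savings in communication are known for promise problems (Raz 1999; Arunachalam et al. 2023), for sampling from solutions of well-conditioned regression problems (Montanaro and Shao 2022) and for certain distributed inference tasks (Gilboa et al. 2024). Zhao et al. (2026) obtain an exponential saving in memory for dimension reduction on sparse data with a spectral gap. We know of no published exponential saving in two-way communication for the worst-case approximation of a clustering criterion. The closest work is that of Arunachalam et al. (2023), whose lower bound for the trace of a product of four unitary matrices is the model for Sect. 5.1.

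Section 2 defines the problem. Section 3 develops the distance subroutine, and Sect. 4 applies it to clustering. Section 5 proves the classical lower bounds. Section 6 compares the two models and lists open questions.

## 2 Distributed clustering of shapes

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix. The letter $C$ denotes an absolute constant that may change from line to line.

### 2.1 The Procrustes distance

A *datapoint* is a $d\times d$ matrix with integer entries of absolute value at most $\Lambda$. Smaller matrices are padded with zeros.

**Definition 1** (Procrustes distance) For real matrices $X$ and $Y$ of the same size,
$$Dist(X,Y)=\min_{O\text{ orthogonal}}\|X-YO\|.$$

This function is symmetric and satisfies the triangle inequality. Put $A=XX^{\mathsf T}$ and $B=YY^{\mathsf T}$. Let $\sigma_j$ be the singular values of $X^{\mathsf T}Y$, so that the $\sigma_j^2$ are the eigenvalues of $AB$. Expanding the square gives
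$$Dist(X,Y)^2=\operatorname{tr}A+\operatorname{tr}B-2\sum_j\sigma_j. \tag{1}$$
The distance therefore depends only on $A$ and $B$. Replacing $X,Y$ by $A^{1/2},B^{1/2}$ and taking $O=I$ shows that it is at most
$$\Delta=\|A^{1/2}-B^{1/2}\|.$$
The matrices $A$ and $B$ are integral, and their square roots have operator norm at most $d\Lambda$. From $A-B=A^{1/2}(A^{1/2}-B^{1/2})+(A^{1/2}-B^{1/2})B^{1/2}$ we get
$$1\le\|A-B\|\le 2d\Lambda\Delta\qquad\text{whenever }A\ne B. \tag{2}$$
Our protocols use no other property of the input. They apply equally when the datapoints are given as positive semidefinite integer matrices $A$ with entries bounded by $\Lambda$.

### 2.2 Communication model

A dataset $D_n$ of $n\ge2$ points is divided between Alice and Bob. The cost of a protocol is the worst-case number of bits or qubits exchanged. Local computation is free and the number of rounds is unrestricted. Classical protocols may use shared randomness. Our quantum protocols need neither shared randomness nor prior entanglement.

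**Definition 2** (Approximate $k$-medians) A protocol has *ratio* $\alpha$ if, on every dataset, it does the following with probability at least $2/3$. It announces the indexes of $k$ centres in $D_n$, and each participant assigns each of their own points to a centre. The total distance from the points to their assigned centres is at most
$$\alpha\min_{\mathcal C\subseteq D_n,\ |\mathcal C|=k}\ \sum_{X\in D_n}Dist(X,\mathcal C).$$
Here $Dist(X,\mathcal C)$ is the distance to the nearest member of $\mathcal C$. The case $k=1$ is the *median* problem.

We take $0<\varepsilon\le1/2$ and write $L=\lceil\log_2(d\Lambda/\varepsilon)\rceil$.

**Lemma 1** (Classical estimate of $\Delta$) *With shared randomness and $O(\varepsilon^{-2}L)$ bits, the holders of $A$ and $B$ can estimate $\Delta$ within a factor $1\pm\varepsilon$ with probability $0.99$.*

*Proof* Use the sketch of Alon et al. (1999). Alice sends the inner products of $A^{1/2}$ with $O(\varepsilon^{-2})$ shared random sign matrices. Bob subtracts those of $B^{1/2}$ and averages the squares. Each square has mean $\Delta^2$ and variance at most $2\Delta^4$. By (2), $O(L)$ bits per number make the rounding error negligible and allow the case $\Delta=0$ to be recognized. □

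## 3 Quantization of the distance computation

### 3.1 A series for the Procrustes distance

Formula (1) involves the square root of a matrix that neither participant knows, and its terms can cancel almost completely. We rewrite it as a sum of non-negative terms, using an integral of the kind introduced by Coulson (1940).

For $t>0$, Alice and Bob know respectively the unitary matrices
$$u_t=(t-iA)(t+iA)^{-1},\qquad v_t=(t-iB)(t+iB)^{-1}.$$
Define
$$W_t=\frac{u_t-v_t}2,\qquad K_t=\frac{u_t+v_t}2,\qquad I_m=\frac1\pi\int_0^\infty\operatorname{tr}\,(W_t^\dagger W_t)^m\,dt .$$
Note that $W_t^\dagger W_t+K_t^\dagger K_t=I$.

Let $(e_i)$ and $(f_j)$ be orthonormal eigenbases of $A$ and $B$, with eigenvalues $\alpha_i$ and $\beta_j$, and let $w_{ij}=|\langle e_i,f_j\rangle|^2$. Taking matrix entries between these two bases gives
$$\Delta^2=\sum_{i,j}w_{ij}\big(\sqrt{\alpha_i}-\sqrt{\beta_j}\big)^2,\qquad
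\|W_t\|^2=\sum_{i,j}w_{ij}\frac{t^2(\alpha_i-\beta_j)^2}{(t^2+\alpha_i^2)(t^2+\beta_j^2)}. \tag{3}$$

**Lemma 2** (Series for the distance) *We have*
$$Dist(X,Y)^2=\sum_{m\ge1}\frac{I_m}m\qquad\text{and}\qquad\frac{\Delta^2}2\le I_1\le Dist(X,Y)^2\le\Delta^2 .$$

*Proof* Multiplying out gives $(t+iA)K_t(t+iB)=t^2+AB$. Hence $K_t$ is invertible and
$$\sum_{m\ge1}\frac{\operatorname{tr}(W_t^\dagger W_t)^m}{m}=-\ln|\det K_t|^2
=\sum_j\Big[\ln\Big(1+\frac{\alpha_j^2}{t^2}\Big)+\ln\Big(1+\frac{\beta_j^2}{t^2}\Big)-2\ln\Big(1+\frac{\sigma_j^2}{t^2}\Big)\Big].$$
Since $\int_0^\infty\ln(1+x^2/t^2)\,dt=\pi x$ for $x\ge0$, the series follows from (1).

Integrating (3) yields $I_1=\sum w_{ij}(\alpha_i-\beta_j)^2/(2(\alpha_i+\beta_j))$, where terms with $\alpha_i=\beta_j=0$ are omitted. This is at least $\Delta^2/2$ because $(\sqrt\alpha+\sqrt\beta)^2\ge\alpha+\beta$. The remaining inequalities follow from the series and from Sect. 2.1. □

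The comparison of $Dist$ with $\Delta$ is familiar for density matrices. The next lemma is what frees our protocol from any condition number.

**Lemma 3** (Uniform decay) *For all $m\ge1$, $I_m\le C\Delta^2/\sqrt m$.*

*Proof* Let $n_t(\eta)$ count the singular values of $K_t$ that are at most $\eta$. We first show that
$$\int_0^\infty n_t(\eta)\,dt\le400\,\eta\,\Delta^2\qquad\text{for }0<\eta\le\eta_0:=1/50. \tag{4}$$

Put $\gamma=25\eta\le1/2$ and fix $t$. For $\alpha\ge0$, write
$$u(\alpha)=\frac{t-i\alpha}{t+i\alpha}=c(\alpha)-is(\alpha),\qquad s(\alpha)=\frac{2t\alpha}{t^2+\alpha^2}\ge0.$$
Let $g(\alpha)$ be the sign of $c(\alpha)$ if $s(\alpha)\le\gamma$, and $0$ otherwise. Both $|u-g|^2$ and $(1-g^2)^2$ are at most $s/\gamma$. Indeed, both equal 1 when $s>\gamma$. When $s\le\gamma$, the second vanishes and the first is $2-2|c|\le2s^2\le s/\gamma$.

Let $x$ be a unit vector with $\|K_tx\|\le\eta$. Put $r_A=(\langle x,s(A)x\rangle/\gamma)^{1/2}$ and define $r_B$ likewise. Then
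$$\|u_tx-g(A)x\|\le r_A,\qquad\|x-g(A)^2x\|\le r_A,$$
and the corresponding bounds hold for $v_t$ and $B$. Moreover $r_A^2+r_B^2=2|\operatorname{Im}\langle x,K_tx\rangle|/\gamma\le2/25$, so $r_A+r_B\le2/5$. For $Z=\frac12\big(g(A)^2g(B)^2-g(A)g(B)\big)$, it follows that
$$\operatorname{Re}\langle x,Zx\rangle\ge\frac{1-\operatorname{Re}\langle u_tx,v_tx\rangle}2-(r_A+r_B)\ge\|W_tx\|^2-\frac25\ge\frac35-\eta^2\ge\frac12.$$
Applying this to $n_t(\eta)$ orthonormal singular vectors gives
$$n_t(\eta)\le4\|Z\|^2=4\sum_{i,j}w_{ij}\,\mathbf 1[g(\alpha_i)g(\beta_j)=-1].$$

Suppose that $\alpha>\beta$ and $g(\alpha)g(\beta)=-1$. Then $\beta<t<\alpha$, and the condition $s\le\gamma$ forces $t\le\gamma\alpha$ and $\beta\le\gamma t$. In particular $\sqrt\beta\le\sqrt\alpha/2$. If the set of such $t$ is non-empty, its measure is therefore at most $\gamma\alpha\le4\gamma(\sqrt\alpha-\sqrt\beta)^2$. The case $\beta>\alpha$ is symmetric. Together with (3), this proves (4).

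Now $\operatorname{tr}(W_t^\dagger W_t)^m$ is the sum of $(1-\kappa^2)^m$ over the singular values $\kappa$ of $K_t$. Those above $\eta_0$ contribute at most $(1-\eta_0^2)^{m-1}I_1$ to $I_m$. For the others, use $(1-\kappa^2)^m\le\int_\kappa^\infty2m\eta e^{-m\eta^2}d\eta$. By (4), applied at $\min(\eta,\eta_0)$, they contribute at most
$$\frac{400\Delta^2}\pi\int_0^\infty2m\eta^2e^{-m\eta^2}d\eta=O(\Delta^2/\sqrt m).\qquad\square$$

We next replace the integrals by short sums. Set $M=\lceil\varepsilon^{-2}\rceil$ and $S=\lceil\ln(8d^3\Lambda^2/\varepsilon^2)\rceil=O(L)$. For $\xi$ uniform in $[0,1)$ and integers $-S\le j<S$, put
$$t_j=e^{j+\xi},\qquad\hat I_m=\sum_j\frac{t_j}\pi\operatorname{tr}(W_{t_j}^\dagger W_{t_j})^m .$$

**Lemma 4** (Discretization) *For every $\xi$ we have $\hat I_1\le e\Delta^2$. Furthermore, $|\mathbb E\hat I_m-I_m|\le\varepsilon^2\Delta^2$ for every $m$.*

*Proof* Assume $A\ne B$, since otherwise everything vanishes. By (3), $t^2\|W_t\|^2$ is non-decreasing. Hence $t_j\|W_{t_j}\|^2\le e\,t\|W_t\|^2$ for $t\in[t_j,et_j]$. Integrating against $dt/t$ and summing over $j$ gives $\hat I_1\le eI_1$.

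The expectation of $\hat I_m$ is the integral defining $I_m$, restricted to $[e^{-S},e^S]$. Its integrand is at most $\|W_t\|^2\le\min(d,\|A-B\|^2/t^2)$. By (2), the omitted part is at most
$$(d+\|A-B\|^2)e^{-S}\le8d^3\Lambda^2\Delta^2e^{-S}\le\varepsilon^2\Delta^2.\qquad\square$$

### 3.2 Quantum subroutines

Consider lists of $2S$ complex $d\times d$ matrices, indexed by $j$. We identify them with vectors in $\mathbb R^Q$, where $Q=4Sd^2$. Let $\mathbf u$ be the real orthogonal operator that multiplies the $j$th matrix on the left by $u_{t_j}$, and define $\mathbf v$ likewise. Put
$$z_a=\Big(\sqrt{t_j/\pi}\;u_{t_j}/2\Big)_j,\qquad z_b=\Big(\sqrt{t_j/\pi}\;v_{t_j}/2\Big)_j,\qquad z=z_a-z_b.$$
Alice knows $\mathbf u$ and $z_a$, and Bob knows $\mathbf v$ and $z_b$.

Algorithm 1 first tries to prepare a state close to $z/\|z\|$. The participants then pass this state back and forth, trying to multiply it alternately by $W_t^\dagger$ and $W_t$, until an attempt fails. We call this exchange a *rally*. Its output is proportional to the harmonic number $H_J=\sum_{m\le J}1/m$, where $J$ is the number of successes.

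Each multiplication is a linear combination of two unitaries (Childs and Wiebe 2012). The alternation is an elementary case of singular value transformation (Gilyén et al. 2019), which Montanaro and Shao (2022) use in a distributed setting.

---
**Algorithm 1** quant_rally$(A,B,\rho)$

1. Draw a shared offset $\xi$ and a shared Haar-random orthogonal $Q\times Q$ matrix $O$.
2. Alice sends $Q^{-1/2}\sum_i|i\rangle(\cos\theta_i|0\rangle+\sin\theta_i|1\rangle)$, where $\theta_i=\sqrt Q\,(Oz_a)_i/\rho$.
3. Controlled on $i$, Bob rotates the last qubit by the angle $-\sqrt Q\,(Oz_b)_i/\rho$, and then measures it. **If** the outcome is 0, **return** 0 (with $J=0$). Otherwise he applies $O^{\mathsf T}$ to the remaining register and sets $J=1$.
4. **While** $J<M$:
   - The holder of the register adjoins a control qubit $(|0\rangle+|1\rangle)/\sqrt2$.
   - Alice applies $\mathbf u$ when the control is 0, and Bob applies $\mathbf v$ when it is 1. They use the transposes if $J$ is odd. The holder acts first and then sends everything to the other participant.
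   - The receiver applies a Walsh–Hadamard gate to the control and measures it. **If** the outcome is 1, increase $J$ by one. Otherwise leave the loop.
5. **Return** $\rho^2H_J$.

---
**Algorithm 2** quant_distance$(A,B,\varepsilon)$

1. Using Lemma 1 at constant accuracy, obtain $\hat\Delta$ with $\Delta\le\hat\Delta\le2\Delta$. **If** $\hat\Delta=0$, **return** 0.
2. Run quant_rally$(A,B,\hat\Delta/\varepsilon)$ independently $\lceil C\varepsilon^{-4}\rceil$ times.
3. **Return** the square root of the average output.

---

**Theorem 1** (Quantum estimation of the Procrustes distance) *For any two datapoints, one held by each participant, $O(\varepsilon^{-4}L)$ qubits suffice to estimate their distance within a factor $1\pm\varepsilon$ with probability at least $0.9$.*

*Proof* Suppose that step 1 of Algorithm 2 succeeds and that $\Delta>0$. Then $\Delta/\varepsilon\le\rho\le2\Delta/\varepsilon$.

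Fix $\xi$ and $O$. After a success in step 3 of the rally, the unnormalized state is $\psi/\rho$, where
$$(O\psi)_i=\frac\rho{\sqrt Q}\sin\frac{\sqrt Q\,(Oz)_i}\rho .$$
Thus $\|\psi\|\le\|z\|$. We have $|\sin x-x|\le|x|^3/6$, and a coordinate of a random unit vector has sixth moment at most $15/Q^3$. Therefore
$$\mathbb E_O\|\psi-z\|^2\le\frac{Q^2}{36\rho^4}\sum_i\mathbb E_O(Oz)_i^6\le\frac{\|z\|^6}{\rho^4}.$$

A success in the loop applies $(\mathbf u-\mathbf v)/2$ or its transpose. Let $T_m$ be the product of the first $m-1$ of these contractions. It does not depend on $O$. The $j$th matrix in $T_mz$ is $\sqrt{t_j/\pi}$ times an alternating product $\cdots W_{t_j}W_{t_j}^\dagger W_{t_j}$ with $m$ factors, so $\|T_mz\|^2=\hat I_m$. In particular, $\|z\|^2\le e\Delta^2$.

Given $\xi$ and $O$, the probability that $J\ge m$ is $\|T_m\psi\|^2/\rho^2$. Also,
$$\mathbb E_O\big|\|T_m\psi\|^2-\|T_mz\|^2\big|\le2\|z\|\,\mathbb E_O\|\psi-z\|\le\frac{2\|z\|^4}{\rho^2}=O(\varepsilon^2\Delta^2).$$
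Averaging over $\xi$ and using Lemma 4, we obtain
$$\rho^2\Pr[J\ge m]=I_m+O(\varepsilon^2\Delta^2)\qquad(1\le m\le M). \tag{5}$$
By Lemmas 2 and 3, the expected output of a rally is
$$\sum_{m\le M}\frac{\rho^2\Pr[J\ge m]}m=Dist^2+O\big(M^{-1/2}+\varepsilon^2H_M\big)\Delta^2=(1+O(\varepsilon))\,Dist^2 .$$

Equation (5) and Lemma 3 also give $\Pr[J\ge m]=O(\varepsilon^2/\sqrt m)$ for $m\le M$. Hence the second moment of the output is at most
$$\rho^4\sum_{m\le M}\frac{2H_m}m\Pr[J\ge m]=O(\Delta^4/\varepsilon^2).$$
By Chebyshev's inequality, the average in Algorithm 2 has relative error $O(\varepsilon)$ with probability $0.99$.

A rally uses $O(J+1)$ messages of $O(\log Q)=O(L)$ qubits, and $\mathbb EJ=O(\varepsilon^2\sqrt M)=O(1)$. Aborting when the total reaches a large constant times $\varepsilon^{-4}$ messages gives a worst-case bound, and loses probability at most $0.01$.

Finally, we remove the shared randomness as in Newman (1991). There are $2^{O(d^2L)}$ inputs. By Hoeffding's inequality, some fixed list of $O(d^2L)$ values of the shared randomness preserves the success probability on every input within $0.01$. Alice announces a random position in this list with $O(L)$ bits. Dividing $\varepsilon$ by a constant completes the proof. □

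Taking the median of $O(\log(1/\delta))$ estimates reduces the failure probability to $\delta$.

## 4 *k*-medians

### 4.1 Quantum version

To avoid estimating all pairwise distances, each participant samples their own points. We use the sensitivity method of Langberg and Schulman (2010) and include the short proof.

**Lemma 5** (Local sampling) *The holder of $P\subseteq D_n$ can draw, without communication, a weighted sample of $O(k^2\varepsilon^{-2}\log n)$ points of $P$ with the following property. With probability $0.99$, for every set $\mathcal C$ of $k$ points of $D_n$, the weighted cost of the sample is within a factor $1\pm\varepsilon$ of $cost_P(\mathcal C)=\sum_{X\in P}Dist(X,\mathcal C)$.*

*Proof* Cluster $P$ optimally around at most $k$ of its own points, at cost $R$. Let $P_X$ be the cluster of $X$ and $X^*$ its centre. Moving each member of $\mathcal C$ to its nearest point in $P$ shows that $R\le2\,cost_P(\mathcal C)$. Summing the triangle inequality over $P_X$ gives $|P_X|\,Dist(X^*,\mathcal C)\le R+cost_P(\mathcal C)$. Consequently,
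$$Dist(X,\mathcal C)\le s(X)\,cost_P(\mathcal C),\qquad s(X)=\frac{2\,Dist(X,X^*)}R+\frac3{|P_X|},$$
with the convention $0/0=0$. The sum $s$ of the $s(X)$ is at most $3k+2$.

Draw $X$ with probability $s(X)/s$. The variable $Dist(X,\mathcal C)\,s/s(X)$ has mean $cost_P(\mathcal C)$ and never exceeds $3k+2$ times its mean. The Chernoff bound and a union bound over at most $n^k$ sets $\mathcal C$ finish the proof. □

---
**Algorithm 3** quant_Procrustes_medians$(D_n,k,\varepsilon)$

1. Each participant draws the sample of Lemma 5 and announces its indexes and weights.
2. **For** each sampled point and each point of $D_n$, obtain their distance. If the owners differ, use quant_distance with failure probability $1/(100n^2)$. Otherwise the owner announces it.
3. Alice announces the $k$ centres of least estimated weighted cost.
4. Estimate in the same way the distance from every point to every centre, and assign each point to the centre that appears closest.

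---

**Theorem 2** (Distributed quantum $k$-medians) *For every dataset and every $k\le n$, ratio $1+\varepsilon$ can be achieved with $O(nk^2\varepsilon^{-6}L\log^2n)$ qubits.*

*Proof* Announced numbers are rounded to relative precision $\varepsilon$, which takes $O(L+\log n)$ bits each. With probability above $0.9$, both samples and all distance estimates are accurate. Then the estimated cost of every set of centres is within a factor $1\pm O(\varepsilon)$ of its true cost. The chosen centres are optimal up to a factor $1+O(\varepsilon)$, and the assignment loses another such factor. There are $O(nk^2\varepsilon^{-2}\log n)$ distance estimates, each costing $O(\varepsilon^{-4}L\log n)$ qubits. It remains to rescale $\varepsilon$. □

For the median, our subroutine can be combined with distributed minimum finding, which is the source of the saving in Aïmeur et al. (2013).

**Theorem 3** (Distributed quantum median) *For every dataset, a median with ratio $1+\varepsilon$ can be found with $O(\sqrt n\,\varepsilon^{-6}L\log^2n)$ qubits.*

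*Proof* We use generalized minimum finding (van Apeldoorn et al. 2020, Appendix C). Suppose that measuring a register of $\mathcal U|0\rangle$ gives a value at most $x$ with probability at least $p$. Then, knowing $p$ but not $x$, one can find a possible outcome of value at most $x$ with probability $0.9$. This takes $O(p^{-1/2})$ uses of $\mathcal U$, of $\mathcal U^\dagger$, of the reflection about $|0\rangle$ and of comparisons on that register.

Fix accurate samples from Lemma 5 with $k=1$. Consider the protocol in which Alice announces a uniform index $i$, and the participants estimate the cost of centre $i$ from its distances to the sampled points. With $O(\varepsilon^{-6}L\log^2n)$ qubits, the estimate has relative error $O(\varepsilon)$ except with probability $\delta=c_0/n$. Here $c_0$ is a small constant.

Pad this protocol to a fixed schedule of messages and defer its measurements. This gives a unitary $\mathcal U$ that leaves the pair (estimate, index) with Alice. We order these pairs lexicographically. The inverse of $\mathcal U$ has the same cost. The reflection about $|0\rangle$ costs two qubits, since Alice can send a flag saying that her registers are zero and then have it returned.

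There is a unitary $\mathcal U'$ within operator distance $O(\sqrt\delta)$ of $\mathcal U$ whose output state contains only accurate estimates. It produces the optimal index with probability at least $1/(2n)$. Minimum finding on $\mathcal U'$ therefore achieves ratio $1+O(\varepsilon)$ with $O(\sqrt n)$ calls. Using $\mathcal U$ instead changes the success probability by $O(\sqrt{n\delta})$, which is small for small $c_0$. □

Theorem 1 also yields all pairwise distances within a factor $1\pm\varepsilon$ with $O(n^2\varepsilon^{-4}L\log n)$ qubits. Approximate minimum spanning trees, nearest neighbours and distance-based outlier scores thus have a cost logarithmic in $d$ as well.

### 4.2 Classical version

**Theorem 4** (Classical upper bounds) *Classical protocols achieve ratio $\sqrt2+\varepsilon$ with $O(nk^2\varepsilon^{-4}L\log^2n)$ bits, and ratio $1+\varepsilon$ with $d\cdot\mathrm{poly}(n,L,1/\varepsilon)$ bits.*

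*Proof* For the first claim, run Algorithm 3 with $\Delta$ as the distance, estimated by Lemma 1. By Lemma 2, this loses a factor of at most $\sqrt2$.

For the second claim, draw a shared $\xi$ and a shared random sign vector $x$. For each $j$, the participants exchange vectors to compute the first $M$ terms of the sequence $y_{j,1}=W_{t_j}x$, $y_{j,2}=W_{t_j}^\dagger y_{j,1}$, and so on. They output $\sum_{m\le M}\sum_jt_j\|y_{j,m}\|^2/(\pi m)$.

By Lemmas 2–4, the mean of this output is $(1+O(\varepsilon))Dist^2$. The output is at most $H_M\sum_jt_j\|W_{t_j}x\|^2/\pi$, so its second moment is at most $3H_M^2(e\Delta^2)^2$. Polynomially many repetitions in $1/\varepsilon$ therefore suffice. The operators are contractions, and $t_j$ is at most $2^{O(L)}$, as is $1/\Delta$ when $A\ne B$. Hence $O(L)$ bits per coordinate are enough. Use this estimator in Algorithm 3, with Lemma 1 detecting the case $A=B$. □

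## 5 Classical lower bounds

Our hard datapoints are built from unitary matrices $U$ and $U'$, and their distance depends on the spectrum of $U^\dagger U'$. We show that a short classical protocol cannot notice when one large traceless part of this spectrum is replaced by another. A sequence of such replacements then changes the distance by a factor close to $\sqrt2$.

### 5.1 Protocols on the unitary group

The irreducible representations $V_\lambda$ of $\mathrm U(N)$ are indexed by integer sequences $\lambda_1\ge\dots\ge\lambda_N$. The *level* of $\lambda$ is $|\lambda|=\sum_i|\lambda_i|$. Let $\chi_\lambda$ be the character and $\varphi_\lambda=\chi_\lambda/\dim V_\lambda$.

The positive and negative entries of $\lambda$ give partitions $\mu\vdash a$ and $\nu\vdash b$, with $a+b=\ell=|\lambda|$. Let $S^\mu$ be the irreducible representation of the symmetric group $S_a$ indexed by $\mu$, and $f^\mu$ its dimension. Write $Z^{a,b}=Z^{\otimes a}\otimes\bar Z^{\otimes b}$. Every $V_\lambda$ occurs in the corresponding representation $U\mapsto U^{a,b}$. For $\ell\le N$, we use two further facts (Koike 1989).

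- The tensors annihilated by every contraction of a plain factor with a conjugate factor are called *traceless*. They contain the subspace $V_\lambda\otimes S^\mu\otimes S^\nu$, which is irreducible under $\mathrm U(N)\times S_a\times S_b$.
- In terms of skew Schur functions, with $\zeta'$ the transpose of the partition $\zeta$,
$$\chi_\lambda(g)=\sum_\zeta(-1)^{|\zeta|}s_{\mu/\zeta}(g)\,s_{\nu/\zeta'}(g^{-1}). \tag{6}$$

For $\ell\le N/4$, the hook-content formula gives
$$\frac{f^\mu f^\nu}{a!\,b!}\Big(\frac N4\Big)^\ell\le\dim V_\lambda\le\frac{f^\mu f^\nu}{a!\,b!}(2N)^\ell. \tag{7}$$
For the upper bound, use $V_\lambda\subseteq V_\mu\otimes V_\nu^*$. For the lower bound, restrict to $\mathrm U(\lfloor N/2\rfloor)\times\mathrm U(\lceil N/2\rceil)$. The highest weight vector then generates the product of the representations $V_\mu$ and $V_\nu^*$ of the two factors.

The next inequality is the analogue for $\mathrm U(N)$ of results of Ellis et al. (2024). We follow their idea of comparing Haar and Gaussian matrices, and use the polar decomposition to shorten the argument.

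**Lemma 6** (Moments) *If $P$ is a linear combination of matrix coefficients of level $1\le\ell\le N/4$, then $\|P\|_{L^r}\le(Cr)^{\ell/2}\|P\|_{L^2}$ for all $r\ge2$.*

*Proof* At most $4^\ell$ representations have level $\ell$, so it suffices to treat a single $\lambda$. Let $\Pi$ project onto $V_\lambda\otimes S^\mu\otimes S^\nu$. Write $P(U)=\operatorname{tr}(TU^{a,b})$, where $T=\Pi T\Pi$ acts as the identity on the last two factors. Schur orthogonality gives $\|T\|^2=\|P\|_{L^2}^2\dim V_\lambda/(f^\mu f^\nu)$. Extend $P$ to all matrices by the same formula.

Let $Z$ have independent centred complex Gaussian entries of variance $1/N$, and expand $\mathbb E|P(Z)|^2$ by Wick's formula. A pairing inside one copy of $P$ contracts a traceless tensor and gives zero. Each of the remaining $a!\,b!$ pairings contributes at most $N^{-\ell}\|T\|^2$. By (7), $\mathbb E|P(Z)|^2\le2^\ell\|P\|_{L^2}^2$. Gaussian hypercontractivity bounds the $L^r$ norm of a polynomial of degree $\ell$ by $(Cr)^{\ell/2}$ times its $L^2$ norm (Janson 1997). Hence
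$$\big(\mathbb E|P(Z)|^r\big)^{1/r}\le(Cr)^{\ell/2}\|P\|_{L^2}.$$

Write $Z=UR$, where $U$ is Haar-distributed and independent of the positive matrix $R$. The law of $R$ is invariant under conjugation. By Schur's lemma, $\Pi\,(\mathbb ER^{a,b})\,\Pi=\kappa\Pi$ for a scalar $\kappa$, and so $\mathbb E_RP(UR)=\kappa P(U)$.

Since $\mathbb E\ln R$ is a scalar matrix, Jensen's inequality gives, for a unit vector $y$ in the range of $\Pi$,
$$\ln\kappa\ge\mathbb E\langle y,\ln(R^{a,b})\,y\rangle=\frac\ell N\,\mathbb E\ln|\det Z|\ge-\ell .$$
For the last step, $|\det Z|^2$ is distributed as $\prod_{j\le N}(\Gamma_j/N)$, where $\Gamma_j$ is a gamma variable of shape $j$, and $\mathbb E\ln\Gamma_j\ge\ln j-1$. A final use of Jensen's inequality gives $\|P\|_{L^r}\le e^\ell(\mathbb E|P(Z)|^r)^{1/r}$. □

**Lemma 7** (Characters) *Let $q\ge2$, and let $g\in\mathrm U(N)$ satisfy $\operatorname{tr}g^j=0$ for $1\le j<q$. If $1\le|\lambda|=\ell\le N/4$, then $|\varphi_\lambda(g)|\le\big(C(\ell/N)^{1-1/q}\big)^\ell$.*

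*Proof* Let $m=a-|\zeta|$. The Frobenius formula expresses $s_{\mu/\zeta}(g)$ as an average over $S_m$. Each term is a skew character value, bounded by $f^\mu$, times one factor $\operatorname{tr}g^j$ for each cycle of length $j$. Only permutations whose cycles all have length at least $q$ contribute. By the exponential formula, $|s_{\mu/\zeta}(g)|/f^\mu$ is at most the coefficient of $x^m$ in $\exp(N\sum_{j\ge q}x^j/j)$.

Evaluating this series at $x=\frac12(\ell/N)^{1/q}$ bounds the coefficient by $x^{-m}e^\ell$. The same argument applies to $\nu$ and $g^{-1}$. The sum (6) has at most $2^\ell$ terms, so
$$|\chi_\lambda(g)|\le f^\mu f^\nu(4e^2)^\ell(N/\ell)^{\ell/q}.$$
Divide by the lower bound in (7) and use $a!\,b!\le\ell^\ell$. □

Consider a classical protocol that takes one unitary matrix from each participant, and whose last bit announces acceptance or rejection. Its *profile* is
$$F(g)=\Pr[\text{it accepts }(U,\,UVgV^\dagger)],$$
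where $U$ and $V$ are independent and Haar-distributed.

**Lemma 8** (Profiles) *The profile of a $c$-bit protocol has an expansion $F=\sum_\lambda\hat F(\lambda)\varphi_\lambda$ with*
$$\sum_\lambda|\hat F(\lambda)|\le2^c,\qquad\sum_{|\lambda|=\ell}|\hat F(\lambda)|\le\big(C(1+c/\ell)\big)^\ell\quad(1\le\ell\le N/4).$$

*Proof* By averaging, we may assume that the protocol is deterministic. It accepts on at most $2^c$ disjoint rectangles. Let $h$ and $h'$ be the indicator functions of the two sides of a rectangle, with Peter–Weyl components $h_\lambda$ and $h'_\lambda$. The average of $VgV^\dagger$ acts on $V_\lambda$ as the scalar $\varphi_\lambda(g)$. The rectangle therefore contributes $\sum_\lambda\langle h_\lambda,h'_\lambda\rangle\varphi_\lambda(g)$ to $F(g)$. The first bound follows from the Cauchy–Schwarz inequality.

By Hölder's inequality and Lemma 6, the level-$\ell$ part of $h$ has $L^2$ norm at most $(\mathbb Eh)^{1-1/r}(Cr)^{\ell/2}$. A rectangle of measure $w$ thus contributes at most $w^{1-1/r}(Cr)^\ell$ to the second sum. The measures add up to at most 1, so the total is at most $2^{c/r}(Cr)^\ell$. Take $r=2+c/\ell$. □

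To control the high levels, we add a little noise. For $\tau>0$, let $\Xi$ be the product of a heat-kernel variable on $\mathrm{SU}(N)$ and an independent scalar phase with Gaussian angle. Choose the two scales so that the average of $\Xi$ acts on $V_\lambda$ as $e^{-\tau E(\lambda)}$, where
$$E(\lambda)=\frac2N\Big[\sum_i(\lambda_i-\bar\lambda)^2+\sum_{i<j}(\lambda_i-\lambda_j)\Big]+\Big(\sum_i\lambda_i\Big)^2 .$$
Here $\bar\lambda$ is the mean of the $\lambda_i$, and the bracket is the Casimir eigenvalue. The triangle inequality gives
$$E(\lambda)\ge\sum_i|\lambda_i-\bar\lambda|+N|\bar\lambda|\ge|\lambda|.$$
The defining representation has $E\le3$, so $\mathbb E\|\Xi-I\|^2\le6\tau N$.

Call $(U,\,UVgV^\dagger\Xi)$ a *pair of type $g$*. The protocol accepts such a pair with probability
$$F_\tau(g)=\sum_\lambda\hat F(\lambda)e^{-\tau E(\lambda)}\varphi_\lambda(g). \tag{8}$$
In the rest of this section, limits are taken along any sequence $N\to\infty$.

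**Lemma 9** (Replacing a block) *Fix $q\ge2$ and $\tau,\beta>0$, and let $\beta N\le N'\le N$. Suppose that $g',g''\in\mathrm U(N')$ both have traceless powers of orders $1,\dots,q-1$. For every protocol of cost $c=o(N^{1-1/q})$ and every $g_*\in\mathrm U(N-N')$,*
$$F_\tau(g'\oplus g_*)-F_\tau(g''\oplus g_*)=o(1).$$

*Proof* The function $G(g)=F_\tau(g\oplus g_*)$ is itself the profile of a $c$-bit protocol on $\mathrm U(N')$. On input $(U_1,U_2)$, that protocol draws shared Haar matrices $V_1,V_2$ and runs the original one on $V_1(U_1\oplus I)V_2$ and $V_1(U_2\oplus g_*)V_2\Xi$. Hence Lemma 8 applies to $G$.

Decompose $V_\lambda$ under $\mathrm U(N')\times\mathrm U(N-N')$. This writes $g\mapsto\varphi_\lambda(g\oplus g_*)$ as a combination of normalized characters of $\mathrm U(N')$, with coefficients of total absolute value at most 1. Their levels are at most $|\lambda|$, because every weight of $U^{a,b}$ has $\ell_1$ norm at most $a+b$. With $\ell_0=N^{1-1/q}$, equation (8) gives
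$$\sum_{|\lambda|>\ell_0}|\hat G(\lambda)|\le2^ce^{-\tau\ell_0}=o(1).$$

For large $N$ we have $\ell_0\le N'/4$. By Lemmas 7 and 8, each level $1\le\ell\le\ell_0$ contributes at most $\eta^\ell$ in absolute value to $G(g')$ and to $G(g'')$, where
$$\eta=C\Big[(\ell_0/N')^{1-1/q}+c/(N')^{1-1/q}\Big]=o(1).$$
Both values are therefore $\hat G(0)+o(1)$. □

### 5.2 Hard instances of clustering

Let $\Phi$ be the $N\times N$ unitary Fourier matrix. For $U\in\mathrm U(N)$, stack $\Phi$ on top of $U$, replace each complex entry by its real $2\times2$ matrix, and divide by $\sqrt{4N}$. This gives a real $4N\times2N$ matrix $X_U$ of norm 1.

The product $X_U^{\mathsf T}X_{U'}$ is the real form of $(I+U^\dagger U')/(4N)$. If $g=U^\dagger U'$ has eigenvalues $e^{i\theta_j}$, then (1) gives
$$Dist(X_U,X_{U'})^2=\delta(g)^2:=\frac2N\sum_j\big(1-|\cos(\theta_j/2)|\big).$$

**Lemma 10** (Near and far pairs) *In each case below there are constants $N_0$ and $0<\delta_0<\delta_1\le\sqrt2$ with the following property. For every multiple $N$ of $N_0$, there are $g_0,g_1\in\mathrm U(N)$ with $\delta(g_i)=\delta_i$, such that $F_\tau(g_0)-F_\tau(g_1)=o(1)$ for every fixed $\tau>0$ and every protocol of the stated cost.*

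1. *For fixed $1\le\alpha<\sqrt2$: $\delta_1>\alpha\delta_0$, and the cost is $o(\sqrt N)$.*
2. *For a fixed integer $q\ge2$: $\delta_1^2-\delta_0^2\ge1/q^2$, and the cost is $o(N^{1-1/q})$.*

*Proof* For the first case, fix integers $K\ge2$ and $s\ge1$, and let $N_0=2(K+1)K^s$. Define $\theta\in(0,\pi)$ by $\cos\theta=(K-1)/(K+1)$. Then
$$1-\cos(\theta/2)=1-\sqrt{K/(K+1)}\le\frac1{2K}.$$
Let $g_1$ have $m_0=N/(K+1)$ eigenvalues $-1$ and $Km_0$ eigenvalues $+1$.

Repeat the following step $s$ times, and call the result $g_0$. If the eigenvalue $-1$ currently has multiplicity $m$, remove those $m$ copies together with $m$ copies of $+1$. Insert $(1-1/K)m$ copies of $-1$ and $(1+1/K)m/2$ copies of each of $e^{\pm i\theta}$.

All multiplicities are integers. The successive values of $m$ sum to less than $Km_0$, so the copies of $+1$ never run out. The removed and inserted blocks both have size $2m=\Omega(N)$ and trace zero. Applying Lemma 9 with $q=2$ at each step gives $F_\tau(g_0)-F_\tau(g_1)=o(1)$.

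The matrix $g_0$ has $(1-1/K)^sm_0$ eigenvalues $-1$ and at most $(K+1)m_0$ eigenvalues $e^{\pm i\theta}$. Hence
$$\frac{\delta_0^2}{\delta_1^2}\le\Big(1-\frac1K\Big)^s+\frac{K+1}{2K}.$$
This is below $\alpha^{-2}$ if $K$ and then $s$ are chosen large enough.

For the second case, let $N_0=q$. Give $g_1$ the eigenvalues $-e^{2\pi ij/q}$ and $g_0$ the eigenvalues $-e^{2\pi i(j+1/2)/q}$, for $0\le j<q$, each with multiplicity $N/q$. Lemma 9 applies with $N'=N$, and
$$\delta_1^2-\delta_0^2=\frac2q\Big(\csc\frac\pi{2q}-\cot\frac\pi{2q}\Big)=\frac2q\tan\frac\pi{4q}\ge\frac1{q^2}.\qquad\square$$

**Theorem 5** (Classical lower bounds) *The following bounds hold for a constant $\Lambda$ that depends only on $\alpha$ or on $q$.*

1. *For every fixed $1\le\alpha<\sqrt2$, a classical protocol with ratio $\alpha$ for $n=4$ and $k=3$ requires $\Omega(\sqrt d)$ bits.*
2. *For every fixed integer $q\ge2$, a classical protocol with ratio $1+1/(40q^2)$ for $n=3$ and $k=1$ requires $\Omega(d^{1-1/q})$ bits.*

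*Proof* Take $g_0,g_1$ from the corresponding case of Lemma 10, with $N$ the largest multiple of $N_0$ such that $12N\le d$. Give the participants two independent pairs, one of type $g_0$ (near) and one of type $g_1$ (far), in an unknown order. Let $X_1,X_2$ be the real matrices built from Alice's unitaries, and $Y_1,Y_2$ those built from Bob's. We first ignore the noise $\Xi$ and the requirement of integer entries. By (1), squared distances add over diagonal blocks.

*Three clusters.* Alice's points are $X_1\oplus0$ and $0\oplus X_2$. Bob's are $Y_1\oplus0$ and $0\oplus Y_2$. Points in different blocks are at distance $\sqrt2$. A solution leaves exactly one point out of the set of centres. The optimum is $\delta_0$, whereas leaving out a point of the far pair costs at least $\delta_1>\alpha\delta_0$. A solution with ratio $\alpha$ therefore identifies the near pair.

*One cluster.* Let $Y_3$ be the $4N\times2N$ matrix with all entries $1/N$, so that $\|Y_3\|^2=8$. Alice's points are $X_1\oplus0\oplus0$ and $0\oplus X_2\oplus0$. Bob's point is $Y_1\oplus Y_2\oplus Y_3$. As a centre, Alice's point from the pair of type $g_i$ costs $\sqrt2+\sqrt{9+\delta_i^2}<5$, and Bob's point costs at least 6. The costs of Alice's two points differ by at least $1/(7q^2)$. Every wrong choice thus has ratio above $1+1/(35q^2)$, and the solution again identifies the near pair.

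*Noise and rounding.* Both conclusions have constant slack, so they survive moving each point by a small enough constant. The noise moves each of $Y_1,Y_2$ by a mean squared norm of at most $3\tau$.

Every entry has the form $x/(2N)$ with $\mathbb Ex^4=O(1)$, since each unitary input is Haar-distributed. For an integer $R$, replace $x$ by the nearest multiple of $1/R$ in $[-R,R]$. This changes $x$ by at most $(1+x^2)/R$ and preserves zeros. Each point therefore moves by a mean squared norm of $O(R^{-2})$.

Fix $\tau$ small and $R$ large, independently of $N$. By Markov's inequality, all the movements are small enough with probability $0.99$. Multiplying by $2NR$ gives integer datapoints with $\Lambda=R^2$.

*Conclusion.* Let $p_{ij}$ be the probability that the clustering protocol designates the first pair as near when the types are $g_i$ and $g_j$. We have shown that $p_{01}\ge0.66$ and $p_{10}\le0.34$.

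If the claimed bound failed, the cost would be $o(\sqrt N)$, respectively $o(N^{1-1/q})$, along an infinite sequence of dimensions. Either pair can be generated from shared randomness, which leaves a protocol on the other pair. Lemma 10 then gives $p_{01}-p_{00}=o(1)$ and $p_{00}-p_{10}=o(1)$, a contradiction. □

## 6 Conclusion and directions for further research

### 6.1 Comparison between classical and quantum protocols

Table 1 summarizes the dependence on the dimension. With communication polylogarithmic in $d$, the threshold for the worst-case ratio of Procrustes $k$-medians is $\sqrt2$ classically and 1 quantum mechanically. The quantum lower bounds in the table follow from Theorem 5, because a $c$-qubit protocol with a constant number of possible outputs can be simulated, with small error, using $2^{O(c)}$ classical bits (Kremer 1995).

**Table 1** Communication for a fixed ratio and a sufficiently large constant $\Lambda$. The notation $\tilde O$ hides powers of $\log d$.

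| Problem | Ratio | Classical | Quantum mechanical |
|---|---|---|---|
| Any fixed $n$ and $k$ | $\alpha>\sqrt2$ | $O(\log d)$ | $O(\log d)$ |
| $n=4$, $k=3$ | $1<\alpha<\sqrt2$ | $\Omega(\sqrt d)$, $\tilde O(d)$ | $\Theta(\log d)$ |
| $n=3$, $k=1$ | $1+1/(40q^2)$, $q\ge2$ | $\Omega(d^{1-1/q})$, $\tilde O(d)$ | $\Theta(\log d)$ |

### 6.2 Open questions

Our results concern communication only. In particular, Algorithm 3 chooses its centres by exhaustive local search. Its cost is polynomial in $n$, and we do not know the best dependence on $n$ that is compatible with a logarithmic dependence on $d$.

On the classical side, the exact exponent of $d$ as a function of the ratio remains open. So do the cost at ratio exactly $\sqrt2$ and the location of the threshold for $k=1$ and $k=2$. Finally, Lemmas 2 and 3 express a distance through unitary operators that the participants know separately. It would be useful to learn which other distances used in unsupervised learning have such an expression.
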